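# Plane Rotations Decide the Strong Convergence of Halpern's Iteration for Nonexpansive Mappings and Semigroups in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine all weights $\alpha_n\in[0,1)$ and times $t_n$ for which the Halpern iteration $x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_{n-1}$ converges strongly to the common fixed point nearest to $u$, for every nonexpansive semigroup with a fixed point in a real Hilbert space. This happens exactly when it happens for the rotations of the plane, that is, when $\sum\alpha_n=\infty$ and certain weighted Weyl sums tend to zero. The semigroup may be discrete or continuous and may have finitely many parameters. No asymptotic regularity is assumed. For a single mapping, this characterizes the admissible weights in Halpern's original method. The principle remains true when $T(t_n)$ is replaced by an average of the semigroup, under a spread condition that is automatic for the powers of one mapping. For one-parameter semigroups that are uniformly continuous on bounded sets, it holds for arbitrary averages.

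**Keywords** Halpern iteration · Nonexpansive semigroup · Strong convergence · Integral means · Spectral measure · Uniform distribution

**Mathematics Subject Classification (2020)** 47H09 · 47H20 · 47J26 · 47A35

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $\mathbb S$ is either $\{0,1,2,\dots\}^d$ or $[0,\infty)^d$.

**Definition 1.1** A family $\mathcal T=\{T(t):t\in\mathbb S\}$ of self-mappings of $C$ is a *nonexpansive semigroup* if

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) $\|T(t)x-T(t)y\|\le\|x-y\|$ for all $x,y\in C$;

(iii) $t\mapsto T(t)x$ is continuous for each $x\in C$.

Its set of common fixed points, denoted by $F$, is closed and convex. Given $u\in C$, we consider the problem

$$\text{find } P_Fu,\text{ the point of } F \text{ nearest to } u. \tag{1.1}$$

For a single nonexpansive mapping $T$, Halpern [9] introduced the method

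$$x_n=\alpha_nu+(1-\alpha_n)Tx_{n-1}. \tag{1.2}$$

He showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are necessary if (1.2) is to solve (1.1) for every $T$. Sufficient conditions were given by Halpern, Lions [12], Wittmann [22] and Xu [23]. The last two authors added, respectively,

$$\sum|\alpha_{n+1}-\alpha_n|<\infty\qquad\text{and}\qquad \alpha_{n+1}/\alpha_n\to1. \tag{1.3}$$

Halpern's two conditions suffice for averaged mappings [7, 20], but not in general. Suzuki [21] narrowed the gap between the necessary and the sufficient conditions, as a step toward a problem of Reich [14]; see also the survey [11]. To our knowledge the gap has not been closed.

For continuous semigroups one must also choose the times. Shimizu and Takahashi [17] used integral means over intervals whose lengths tend to infinity. Aleyner and Censor [1] studied

$$x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_{n-1} \tag{1.4}$$

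for uniformly asymptotically regular (u.a.r.) semigroups, a class that excludes rotations. Suzuki [18] proved that the implicit version of (1.4) converges when $t_n\to0$ and $\alpha_n/t_n\to0$. Other methods without integrals appear in [16, 19], and a cyclic method for several mappings appears in [3].

Recently, Mewomo, Ogwo and Alakoya [13] proposed an inertial method for split equality problems that is designed to avoid the u.a.r. condition. Its semigroup part combines an anchor with the mapping

$$x\mapsto(1-\beta_n)x+\frac{\beta_n}{t_n}\int_0^{t_n}T(s)x\,ds, \tag{1.5}$$

and it allows arbitrary positive $t_n$. Some restriction on these times is needed (Example 5.4). This raises the question of what exactly the weights, times and means must satisfy when the semigroup has no asymptotic regularity.

Our results, for semigroups with $F\ne\emptyset$, are as follows.

(i) Write $\alpha_n\in[0,1)$ as $\alpha_n=c_n/W_n$, where $c_n\ge0$ and $W_n=1+c_1+\dots+c_n$, and put $s_n=t_1+\dots+t_n$. The iteration (1.4) solves (1.1) for every semigroup if and only if

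$$W_n\to\infty\quad\text{and}\quad\frac1{W_n}\sum_{k=1}^nc_ke^{i\omega\cdot s_k}\to0\ \text{ for every nonzero frequency }\omega. \tag{1.6}$$

In discrete time, frequencies are taken modulo $2\pi$. No uniformity in $\omega$ is required.

(ii) The case $s_k=k$ is a necessary and sufficient condition for Halpern's original method (1.2).

(iii) Rotations also decide convergence when $T(t_n)$ is replaced by an average $\int T(t)\,d\mu_n(t)$, provided Assumption 3.1(c) holds. This covers all averages of the powers of one mapping, and (1.5) whenever $\inf t_n>0$. It also covers all averages of a one-parameter semigroup that is uniformly continuous on bounded sets.

For unitary groups, the sufficiency of (1.6) is a form of the mean ergodic theorem [4]. For nonlinear mappings the iterates are not averages of an orbit. The usual proof first uses (1.3) to obtain $\|x_n-Tx_n\|\to0$, and that estimate is not available here.

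We instead build from the iterates an auxiliary curve that can be compared with every orbit and is dominated by a spectral measure. The nonlinear iteration is then tested against a linear iteration performed on this curve. That nonexpansive orbits become nearly isometric is a familiar idea in nonlinear ergodic theory [2, 5, 8], and Lemma 4.2 is an estimate in the spirit of Chernoff [6].

Section 2 collects the tools. Section 3 states the method and its assumptions, and Section 4 proves the characterization. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. We order $\mathbb S$ coordinatewise and put $\mathbf 1=(1,\dots,1)$. The set of frequencies is $\Omega=(-\pi,\pi]^d$ in discrete time and $\Omega=\mathbb R^d$ in continuous time. For a finite signed measure $\nu$ on $\mathbb S$, let $\hat\nu(\omega)=\int e^{i\omega\cdot t}d\nu(t)$.

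The uniform probability measure on $\mathbb S\cap[0,\rho)^d$ is denoted by $\lambda_\rho$. For $\omega\ne0$ we have $\hat\lambda_\rho(\omega)\to0$ as $\rho\to\infty$. The *plane rotation* of frequency $\omega\in\Omega$ is the semigroup $T(t)z=e^{i\omega\cdot t}z$ on $\mathbb C=\mathbb R^2$.

For $p\in F$, put

$$\ell^p_t(x)=\|x-p\|^2-\|T(t)x-p\|^2\ge0.$$

Expanding $\|T(t)x-T(t)y\|^2\le\|x-y\|^2$ about $p$ gives the following inequality.

**Lemma 2.1** *For $x,y\in C$, $p\in F$ and $t\in\mathbb S$,*

$$\langle T(t)x-p,T(t)y-p\rangle\ge\langle x-p,y-p\rangle-\tfrac12\ell^p_t(x)-\tfrac12\ell^p_t(y).$$

**Lemma 2.2** (Bochner–Herglotz, see [15]) *A continuous positive definite function $\psi$ on $\mathbb Z^d$ or $\mathbb R^d$ has the form $\psi(t)=\int_\Omega e^{i\omega\cdot t}d\sigma(\omega)$, where $\sigma$ is a positive measure of mass $\psi(0)$.*

**Lemma 2.3** (see [10, Chapter 1]) *We have $\frac1n\sum_{k\le n}e^{if(k)}\to0$ in each of the following cases:*

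(1) *$f$ is a nonconstant real polynomial whose leading coefficient is not a rational multiple of $\pi$;*

(2) *$f(k)=\omega k^a$, where $\omega\neq0$ and $a>0$ is not an integer.*

For a finite interval $I$ of integers, write $\alpha(I)=\sum_{k\in I}\alpha_k$. Let $\mathcal I_n$ be the family of nonempty finite intervals $I\subset[n,\infty)$ with $\alpha(I)\le1$. We need an averaged form of a standard lemma on real sequences (compare [23]).

**Lemma 2.4** *Let $\alpha_n\in[0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\{a_n\}$ be bounded and nonnegative, with $a_n\le(1-\alpha_n)a_{n-1}+\alpha_nb_n$. If*

$$\limsup_{n\to\infty}\ \sup_{I\in\mathcal I_n}\sum_{k\in I}\alpha_kb_k\le0,$$

*then $a_n\to0$.*

*Proof* Fix $\eta>0$. Let $j=j(n)$ be the least index with $\alpha([j,n])\le1$. Then $j\to\infty$, and $\alpha([j,n])\ge\frac12$ for large $n$. For large $n$ and $j\le k\le n$, summation gives

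$$a_n\le a_{k-1}-\sum_{l=k}^n\alpha_la_{l-1}+\eta .$$

In particular $a_{k-1}\ge a_n-\eta$. Inserting this in the inequality for $k=j$ gives $a_n\le a_{j-1}-\frac12(a_n-\eta)+\eta$. Hence $\limsup a_n\le3\eta$. □

## 3 Proposed Method

We treat (1.2), (1.4) and the anchored form of (1.5) as one scheme. For $t,t'\in\mathbb S$, let $r(t,t')$ be the largest $r\in[0,1]$ such that $t'-t\ge r\mathbf 1$ or $t-t'\ge r\mathbf 1$. Put $r(t,t')=0$ if there is no such $r$. When $d=1$, this is $\min\{1,|t-t'|\}$. The *spread* of a probability measure $\mu_n$ is

$$\gamma_n=\iint r(t,t')^2\,d\mu_n(t)\,d\mu_n(t').$$

**Assumption 3.1**

(a) *$\mathcal T$ is a nonexpansive semigroup on $C$ and $F\ne\emptyset$.*

(b) *$\alpha_n\in[0,1)$, and $\mu_n$ is a Borel probability measure on $\mathbb S$, for each $n\ge1$.*

(c) *At least one of the following holds:*

- (c1) *there is $K>0$ such that $(\mu_n\otimes\mu_n)\{t\ne t'\}\le K\gamma_n$ for all $n$;*
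- (c2) *$\mathbb S=[0,\infty)$ and $\mathcal T$ is uniformly continuous on bounded sets, that is, $\sup_{x\in B}\|T(t)x-x\|\to0$ as $t\to0$ for each bounded $B\subset C$.*

**Algorithm 3.2**

**Step 0:** *Choose $u,x_0\in C$ and set $n:=1$.*

**Step 1:** *Compute $M_nx_{n-1}$, where*

$$M_nx=\int_{\mathbb S}T(t)x\,d\mu_n(t).$$

**Step 2:** *Compute*

$$x_n=\alpha_nu+(1-\alpha_n)M_nx_{n-1}.$$

*Increase $n$ by one and return to* **Step 1**.

Orbits are bounded because $F\neq\emptyset$. Hence $M_n$ is a well-defined nonexpansive self-mapping of $C$ that fixes each point of $F$.

*Remark 3.3* Condition (c1) holds in the following cases.

1. Each $\mu_n$ is a Dirac measure $\delta_{t_n}$. Both sides vanish, so nothing is assumed about (1.2) or (1.4).
2. $\mathbb S=\{0,1,2,\dots\}$ and the $\mu_n$ are arbitrary. Here $K=1$.
3. $M_n$ is the mapping (1.5), with $\beta_n\in[0,1]$ and $t_n\ge t_*>0$. The left side is at most $2\beta_n$, while $\gamma_n\ge\frac14\beta_n\min\{1,t_*/2\}^2$.

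For the plane rotation of frequency $\omega$, with $u=1$ and $x_0=0$, the algorithm reads

$$\zeta_0(\omega)=0,\qquad\zeta_n(\omega)=\alpha_n+(1-\alpha_n)\hat\mu_n(\omega)\zeta_{n-1}(\omega). \tag{3.1}$$

For an interval $I=[a,b]$, we also define

$$\varphi_I(\omega)=\sum_{k=a}^b\alpha_k\prod_{k<j\le b}\hat\mu_j(\omega),\qquad\Phi_n(\omega)=\sup_{I\in\mathcal I_n}|\varphi_I(\omega)|\le1 .$$

The convergence proof uses the condition

$$\sum\alpha_n=\infty\qquad\text{and}\qquad\Phi_n(\omega)\to0\ \text{ for every }\omega\in\Omega\setminus\{0\}. \tag{R}$$

Intervals with one element show that (R) implies $\alpha_n\to0$.

*Remark 3.4* Let $C=\mathcal H$ and $z_n=\alpha_nu+(1-\alpha_n)M_nz_{n-1}+e_n$ with $\|e_n\|=o(\alpha_n)$. Then

$$\|z_n-x_n\|\le(1-\alpha_n)\|z_{n-1}-x_{n-1}\|+\|e_n\|,$$

so $z_n-x_n\to0$ when $\sum\alpha_n=\infty$. Our convergence results therefore persist under inertial terms of the size used in [13].

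## 4 Convergence Analysis

In Lemmas 4.1–4.5 we suppose that Assumption 3.1 and (R) hold. After a translation and a dilation, $P_Fu=0$ and $\|u\|,\|x_0\|\le1$. The intersection of $C$ with the closed unit ball is then invariant, and we replace $C$ by it. Thus

$$0=P_Fu\in F,\qquad\|x\|\le1\ \text{ for all }x\in C.$$

In particular $\|x_j-M_jx_{j-1}\|\le2\alpha_j$, and so

$$\|x_k-M_k\cdots M_{j+1}x_j\|\le2\sum_{j<l\le k}\alpha_l\qquad(j\le k). \tag{4.1}$$

For $p\in F$, put

$$V_j=\int\|T(t)x_{j-1}-M_jx_{j-1}\|^2d\mu_j(t),\qquad d_j^p=\|x_{j-1}-p\|^2-\|M_jx_{j-1}-p\|^2 .$$

The variance identity gives

$$d_j^p=V_j+\int\ell_t^p(x_{j-1})\,d\mu_j(t). \tag{4.2}$$

Call an interval $[a,b]$ an *$(\varepsilon,p)$-run* if $\sum_{a<j\le b}(\alpha_j+d_j^p)\le\varepsilon$.

**Lemma 4.1** *Let $p\in F$ and $0<\varepsilon\le1$. Every interval $I$ with $\alpha(I)\le1$ is a disjoint union of at most $10/\varepsilon$ intervals that are $(\varepsilon,p)$-runs.*

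*Proof* By convexity, $\|x_j-p\|^2\le4\alpha_j+\|x_{j-1}-p\|^2-d_j^p$. Hence $\sum_{j\in I}(\alpha_j+d_j^p)\le9$. Choose maximal runs from left to right. Each run $[a,b]$ except the last satisfies $\sum_{a<j\le b+1}(\alpha_j+d_j^p)>\varepsilon$, and these ranges of summation are disjoint. □

Let $\tau_1,\tau_2,\dots$ be independent random times with laws $\mu_1,\mu_2,\dots$, and put $S_{j,k}=\sum_{j<l\le k}\tau_l$. The next lemma shows that steps of small total spread act like a single element of the semigroup.

**Lemma 4.2** *For every $\eta\in(0,1)$ there is $\kappa>0$ with the following property. If $j\le k$ and $\sum_{j<l\le k}\gamma_l<\kappa$, then some $s\in\mathbb S$ satisfies*

$$\mathbb P(S_{j,k}\le s)\ge1-\eta,\qquad\|M_k\cdots M_{j+1}x-T(s)x\|\le3\eta\quad\text{for all }x\in C .$$

*Proof* Write $S=S_{j,k}$ and fix $x\in C$. For $j\le l\le k$, let $f_l(s)=\|M_l\cdots M_{j+1}x-T(s)x\|$ if $s\in\mathbb S$, and let $f_l(s)=2$ if $s\in(\mathbb S-\mathbb S)\setminus\mathbb S$. Nonexpansiveness gives $f_l(s)\le\int f_{l-1}(s-t)\,d\mu_l(t)$. Therefore

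$$f_k(s)\le\mathbb E f_j(s-S),\qquad\text{where } f_j(t)=\|x-T(t)x\|\ \text{ for }t\in\mathbb S. \tag{4.3}$$

Let $\{\tau_l'\}$ be an independent copy of $\{\tau_l\}$, with corresponding sum $S'$.

Under (c1), take $\kappa=\eta/K$. Then $\mathbb P(S\ne S')\le\eta$, so some $s$ satisfies $\mathbb P(S=s)\ge1-\eta$. By (4.3), $f_k(s)\le2\eta$.

Under (c2), choose $\rho\in(0,1]$ such that $\|T(t)x-x\|\le\eta$ for all $x\in C$ and $t\le2\rho$. Take $\kappa=\eta\rho^2$. The variables $X_l=\tau_l-\tau_l'$ are independent and symmetric. Truncation and Chebyshev's inequality give

$$\mathbb P(|S-S'|>\rho)\le\sum_l\mathbb P(|X_l|>1)+\rho^{-2}\sum_l\mathbb E\big[X_l^2;\,|X_l|\le1\big]\le\rho^{-2}\sum_l\gamma_l\le\eta .$$

So some $s'\ge0$ satisfies $\mathbb P(|S-s'|\le\rho)\ge1-\eta$. With $s=s'+\rho$, (4.3) gives $f_k(s)\le3\eta$. In both cases $s$ does not depend on $x$. □

We now show that the orbits of most iterates, counted with the weights $\alpha_k$, are nearly isometric.

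**Lemma 4.3** *Let $G:C\to[0,\infty)$ be Lipschitz continuous, with $G(T(t)x)\le G(x)$ for all $t$ and $x$. Then, for each $t\in\mathbb S$,*

$$\lim_{n\to\infty}\ \sup_{I\in\mathcal I_n}\sum_{k\in I}\alpha_k\big[G(x_k)-G(T(t)x_k)\big]=0 .$$

*Proof* We may assume that $G$ is $1$-Lipschitz with values in $[0,1]$, and that $t=L\mathbf 1$ for an integer $L\ge1$. The function $D(x)=G(x)-G(T(L\mathbf 1)x)$ is then $2$-Lipschitz with values in $[0,1]$.

Fix $\eta\in(0,\frac18]$ and take $\kappa$ from Lemma 4.2. Choose $\varepsilon\in(0,\eta]$ with $4L\sqrt{2\varepsilon/\kappa}\le\eta$, and put $h=\eta\varepsilon$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. By (R), all large $n$ satisfy

$$\Phi_n(\mathbf e_c/L)<h/4\qquad(c=1,\dots,d). \tag{4.4}$$

For such $n$, split $I\in\mathcal I_n$ into $(\varepsilon,0)$-runs as in Lemma 4.1. Consider one run $[a,b]$. Let $b'\in[a,b]$ be the largest index with $\sum_{a<l\le b'}\gamma_l<\kappa$.

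*Indices $k\in(b',b]$.* Let $j_0\in(a,k]$ be the largest index with $\sum_{j_0\le l\le k}\gamma_l\ge\kappa$. By (4.2), $\sum_{a<l\le b}V_l\le\varepsilon$. Hence some $j\in[j_0,k]$ satisfies $\gamma_j>0$ and $V_j\le\varepsilon\gamma_j/\kappa$. Put $z=M_jx_{j-1}$. Then

$$\iint\big(\|T(t)x_{j-1}-z\|^2+\|T(t')x_{j-1}-z\|^2\big)\,d\mu_j\,d\mu_j\le\frac{2\varepsilon}{\kappa}\iint r(t,t')^2\,d\mu_j\,d\mu_j .$$

So there are $t,t'$ with $r=r(t,t')>0$ and $t'-t\ge r\mathbf 1$ for which both norms on the left are at most $r\sqrt{2\varepsilon/\kappa}$. It follows that

$$\|T(t'-t)z-z\|\le2r\sqrt{2\varepsilon/\kappa}.$$

Put $t^*=\lceil L/r\rceil(t'-t)$. Then $t^*\ge L\mathbf 1$. Since $\lceil L/r\rceil\le2L/r$, the triangle inequality gives $\|T(t^*)z-z\|\le\eta$. Consequently, for every $s\in\mathbb S$,

$$D(T(s)z)\le G(T(s)z)-G(T(s+t^*)z)\le\eta .$$

By the choice of $j_0$, we have $\sum_{j<l\le k}\gamma_l<\kappa$. Lemma 4.2, (4.1) and $\|x_j-z\|\le2\alpha_j$ show that $x_k$ lies within $3\eta+2\varepsilon\le5\eta$ of some $T(s)z$. Hence

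$$D(x_k)\le11\eta . \tag{4.5}$$

*Indices in $[a,b']$.* Let $a\le j\le k\le b'$ with $\alpha([j,k])\ge h$, and let $s$ be given by Lemma 4.2. We claim that $s\ge L\mathbf 1$.

Suppose that its $c$-th coordinate is less than $L$, and put $\omega=\mathbf e_c/L$. For $l\in[j,k]$ we have $0\le S_{l,k}\le S_{j,k}$. Thus $0\le\omega\cdot S_{l,k}\le1$ with probability at least $1-\eta$, and

$$\operatorname{Re}\varphi_{[j,k]}(\omega)=\sum_{l=j}^k\alpha_l\,\mathbb E\cos(\omega\cdot S_{l,k})\ge h\big((1-\eta)\cos1-\eta\big)\ge h/4 .$$

This contradicts (4.4), which proves the claim.

Since $\|x_k-T(s)x_j\|\le5\eta$, we obtain $G(x_k)\le G(T(L\mathbf 1)x_j)+5\eta$. Equivalently,

$$D(x_j)\le G(x_j)-G(x_k)+5\eta . \tag{4.6}$$

Put $\theta=\alpha([a,b'])$. Divide $[0,\theta)$ into consecutive half-open intervals of lengths $\alpha_a,\dots,\alpha_{b'}$, and let $k(v)$ be the index of the one containing $v$. For $0\le v<\theta-h$, inequality (4.6) applies to the indices $k(v)$ and $k(v+h)$. Integrate it over this range. The terms containing $G$ cancel up to an amount at most $h$. Using $D\le1$ on the rest of $[0,\theta)$, we get

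$$\sum_{k=a}^{b'}\alpha_kD(x_k)\le2h+5\eta\theta . \tag{4.7}$$

There are at most $10/\varepsilon$ runs. So (4.5) and (4.7) give

$$\sum_{k\in I}\alpha_kD(x_k)\le11\eta+20h/\varepsilon=31\eta .$$

Since $\eta$ was arbitrary, the lemma follows. □

In the next two lemmas, $I_N\in\mathcal I_N$ are intervals with $\inf_N\alpha(I_N)>0$. We write

$$\operatorname{Av}_Nz_k=\frac1{\alpha(I_N)}\sum_{k\in I_N}\alpha_kz_k .$$

We first construct the auxiliary curve. It need not be an orbit of the semigroup.

**Lemma 4.4** *Fix $\rho\in(0,1]$ and put $y_k(t)=\int T(t+s)x_k\,d\lambda_\rho(s)$. There is a continuous curve $m:\mathbb S\to C$ such that, along a subsequence, $\operatorname{Av}_Ny_k(t)\rightharpoonup m(t)$ for every $t$. It has the following properties.*

(1) *For all $x\in C$, $p\in F$ and $s,t\in\mathbb S$,*

$$\langle T(t)x-p,\,m(s+t)-p\rangle\ge\langle x-p,\,m(s)-p\rangle-\tfrac12\ell_t^p(x). \tag{4.8}$$

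(2) *There are $q\in F$ and a positive measure $\sigma$ on $\Omega\setminus\{0\}$, of mass at most $1$, such that every finite real signed measure $\nu$ on $\mathbb S$ satisfies*

$$\Big\|\int(m(t)-q)\,d\nu(t)\Big\|^2\le\int|\hat\nu|^2d\sigma . \tag{4.9}$$

*Proof* In discrete time, $y_k(t)=T(t)x_k$. In continuous time, the curves $y_k$ have a common Lipschitz constant depending only on $\rho$ and $d$. A diagonal argument therefore gives a subsequence along which, for all $s$ and $t$,

$$\operatorname{Av}_Ny_k(t)\rightharpoonup m(t),\qquad\operatorname{Av}_N\langle y_k(s),y_k(t)\rangle\to\Psi(s,t).$$

Both limits are continuous, and $m(t)\in C$.

Apply Lemma 2.1 with $y=T(s+s')x_k$, where $s'$ is in the support of $\lambda_\rho$. We have $\ell_t^p(y)\le\ell^p_{s+t+\mathbf 1}(x_k)$. The average of the last quantity tends to zero, by Lemma 4.3 with $G=\|\cdot-p\|^2$. Integrating in $s'$, averaging in $k$ and passing to the limit proves (4.8).

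Next, consider the identity

$$2\langle T(s)x,T(t)x\rangle=\|T(s)x\|^2+\|T(t)x\|^2-\|T(s)x-T(t)x\|^2 .$$

Each of the three squared norms is Lipschitz in $x$. Each is also nonincreasing along orbits, because $0\in F$ and the semigroup is commutative. By Lemma 4.3, for all $s,t,v\in\mathbb S$,

$$\operatorname{Av}_N\big[\langle T(s+v)x_k,T(t+v)x_k\rangle-\langle T(s)x_k,T(t)x_k\rangle\big]\to0 .$$

Dominated convergence in the two smoothing variables gives $\Psi(s+v,t+v)=\Psi(s,t)$. Thus $\Psi(s,t)=\psi(s-t)$ for a continuous positive definite function $\psi$ with $\psi(0)\le1$. Let $\sigma_1$ be its measure from Lemma 2.2. Weak lower semicontinuity and convexity of the squared norm, together with dominated convergence, give

$$\Big\|\int m\,d\nu\Big\|^2\le\lim_N\operatorname{Av}_N\Big\|\int y_k\,d\nu\Big\|^2=\iint\psi(s-t)\,d\nu(s)\,d\nu(t)=\int|\hat\nu|^2d\sigma_1 . \tag{4.10}$$

As $L\to\infty$, $\hat\lambda_L$ converges in $L^2(\sigma_1)$ to the indicator function of $\{0\}$. By (4.10), $\int m\,d\lambda_L$ converges strongly to some $q\in C$. Apply (4.10) to $\nu-\nu(\mathbb S)\lambda_L$ and let $L\to\infty$. This gives (4.9), where $\sigma$ is the restriction of $\sigma_1$ to $\Omega\setminus\{0\}$.

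Finally, take $x=q$ and $p=0$ in (4.8), and integrate against $\lambda_L$ in $s$. By (4.9), $\int m(s+t)\,d\lambda_L(s)\to q$. In the limit we obtain $2\langle T(t)q,q\rangle\ge\|q\|^2+\|T(t)q\|^2$. Hence $T(t)q=q$ for every $t$. □

Inequality (4.8) holds for every $x\in C$. We can therefore apply it to the same iterates from which $m$ was constructed.

**Lemma 4.5** *If $\operatorname{Av}_Nx_k\rightharpoonup\bar x$, then $\bar x\in F$.*

*Proof* Fix $\rho\in(0,1]$, and take $m$, $q$, $\sigma$ and the subsequence from Lemma 4.4. We first prove that

$$\langle\bar x-q,\,m(0)-q\rangle\le0 . \tag{4.11}$$

Fix $\varepsilon\in(0,1]$ and split $I_N$ into $(\varepsilon,q)$-runs by Lemma 4.1. Consider a run $[a,b]$ and put $\theta=\alpha([a,b])$. Define positive measures by

$$\nu_a=\alpha_a\delta_0,\qquad\nu_j=\nu_{j-1}*\mu_j+\alpha_j\delta_0\quad(a<j\le b).$$

Their masses are at most $\theta$, and $\hat\nu_b=\varphi_{[a,b]}$. Put

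$$w_j=\int(m-q)\,d\nu_j,\qquad g_j(t)=\int(m(s+t)-q)\,d\nu_{j-1}(s),\qquad\bar g_j=\int g_j\,d\mu_j .$$

Then $w_j=\bar g_j+\alpha_j(m(0)-q)$, and $\|\bar g_j\|\le\theta$ by (4.9).

Let $U_j=\int\|g_j(t)-\bar g_j\|^2d\mu_j(t)$. Applying (4.9) to $\nu_{j-1}*(\delta_t-\mu_j)$ and integrating in $t$ gives

$$U_j\le\int|\hat\nu_{j-1}|^2\big(1-|\hat\mu_j|^2\big)\,d\sigma .$$

Since $\hat\nu_j=\hat\nu_{j-1}\hat\mu_j+\alpha_j$, we have $|\hat\nu_j|^2\le|\hat\nu_{j-1}\hat\mu_j|^2+2\theta\alpha_j$. The integrand is thus at most $|\hat\nu_{j-1}|^2-|\hat\nu_j|^2+2\theta\alpha_j$. Summation yields

$$\sum_{a<j\le b}U_j\le\alpha_a^2+2\theta(\theta-\alpha_a)\le2\theta^2 . \tag{4.12}$$

Now take $x=x_{j-1}$ and $p=q$ in (4.8). Integrate against $\nu_{j-1}$ in $s$ and against $\mu_j$ in $t$. By (4.2) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\langle x_{j-1}-q,w_{j-1}\rangle-\tfrac12\theta d_j^q
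&\le\int\langle T(t)x_{j-1}-q,\,g_j(t)\rangle\,d\mu_j(t)\\
&\le\langle M_jx_{j-1}-q,\,\bar g_j\rangle+\sqrt{V_jU_j}\\
&\le\langle x_j-q,\,\bar g_j\rangle+2\alpha_j\theta+\sqrt{V_jU_j}.
\end{aligned}
$$

Substitute $\bar g_j=w_j-\alpha_j(m(0)-q)$ and sum over $a<j\le b$. Using $w_a=\alpha_a(m(0)-q)$, the definition of a run and (4.12), we find

$$\sum_{j=a}^b\alpha_j\langle x_j-q,\,m(0)-q\rangle\le\langle x_b-q,w_b\rangle+\theta\big(2\varepsilon+\sqrt{2\varepsilon}\big).$$

By (4.9), $\|w_b\|\le\|\Phi_N\|_{L^2(\sigma)}$. Adding over the runs gives

$$\langle\operatorname{Av}_Nx_k-q,\,m(0)-q\rangle\le\frac{20\,\|\Phi_N\|_{L^2(\sigma)}}{\varepsilon\,\alpha(I_N)}+2\varepsilon+\sqrt{2\varepsilon}.$$

The measure $\sigma$ does not depend on $N$ and has no mass at $0$. So (R) and dominated convergence give $\|\Phi_N\|_{L^2(\sigma)}\to0$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (4.11).

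In discrete time $m(0)=\bar x$, and (4.11) gives $\bar x=q\in F$.

In continuous time, put $e(\rho)=\max_{s\in[0,\rho]^d}\|T(s)\bar x-\bar x\|$. For such $s$ we have $\ell_s^q(\bar x)\le4e(\rho)$. Lemma 2.1 then gives

$$\langle\bar x-q,\,T(s)x_k-q\rangle\ge\langle\bar x-q,\,x_k-q\rangle-4e(\rho)-\tfrac12\ell^q_{\mathbf 1}(x_k).$$

Integrate against $\lambda_\rho$, average in $k$ and use Lemma 4.3. Together with (4.11), this yields

$$0\ge\langle\bar x-q,\,m(0)-q\rangle\ge\|\bar x-q\|^2-4e(\rho).$$

Thus $\operatorname{dist}(\bar x,F)^2\le4e(\rho)$. The point $\bar x$ does not depend on $\rho$, and $e(\rho)\to0$ as $\rho\to0$. Hence $\bar x\in F$. □

We can now prove the main result.

**Theorem 4.6** *Let $\{\alpha_n\}$ and $\{\mu_n\}$ satisfy Assumption 3.1(b). Suppose that one of the following holds:*

- *condition (c1) is satisfied, and $\mathfrak S$ is the class of all nonexpansive semigroups indexed by $\mathbb S$, on closed convex subsets of real Hilbert spaces, with $F\ne\emptyset$;*
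- *$\mathbb S=[0,\infty)$, and $\mathfrak S$ is the class of those semigroups that also satisfy (c2).*

*Then the following statements about Algorithm 3.2 are equivalent.*

(i) *For every semigroup in $\mathfrak S$ and all $u,x_0\in C$, the sequence $\{x_n\}$ converges strongly to $P_Fu$.*

(ii) *The same is true for every plane rotation, including the one of frequency $0$.*

(iii) *$\sum\alpha_n=\infty$, and $\zeta_n(\omega)\to0$ for every $\omega\in\Omega\setminus\{0\}$.*

(iv) *Condition (R) holds.*

*Proof* (i)⇒(ii). Plane rotations belong to $\mathfrak S$.

(ii)⇒(iii). For $\omega=0$ we have $x_n-u=\prod_{k\le n}(1-\alpha_k)(x_0-u)$ and $P_Fu=u$. Hence $\sum\alpha_n=\infty$. For $\omega\ne0$ we have $F=\{0\}$, so the sequence (3.1) tends to zero.

(iii)⇒(iv). Write $\zeta_k=\alpha_k+\hat\mu_k\zeta_{k-1}-\alpha_k\hat\mu_k\zeta_{k-1}$ and iterate over $I=[a,b]$. This gives

$$\zeta_b=\varphi_I+\zeta_{a-1}\prod_{j=a}^b\hat\mu_j-\sum_{k=a}^b\alpha_k\zeta_{k-1}\prod_{j=k}^b\hat\mu_j .$$

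Therefore $\Phi_n(\omega)\le3\sup_{k\ge n-1}|\zeta_k(\omega)|\to0$ for $\omega\ne0$.

(iv)⇒(i). Normalize as at the start of this section. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives

$$\|x_n\|^2\le(1-\alpha_n)\|x_{n-1}\|^2+2\alpha_n\langle u,x_n\rangle .$$

By Lemma 2.4, it suffices to show that

$$\limsup_{n\to\infty}\ \sup_{I\in\mathcal I_n}\sum_{k\in I}\alpha_k\langle u,x_k\rangle\le0 .$$

Suppose not. Then there are $c>0$ and $I_N\in\mathcal I_N$ for which these sums are at least $c$. It follows that $c\le\alpha(I_N)\le1$ and $\langle u,\operatorname{Av}_Nx_k\rangle\ge c$. Along a subsequence, $\operatorname{Av}_Nx_k\rightharpoonup\bar x$, and $\bar x\in F$ by Lemma 4.5. Since $P_Fu=0$, we must have $\langle u,\bar x\rangle\le0$. This is a contradiction, so $x_n\to0=P_Fu$. □

**Corollary 4.7** *Let $\alpha_n\in[0,1)$ and $t_n\in\mathbb S$ be arbitrary. Put*

$$W_n=\prod_{k\le n}(1-\alpha_k)^{-1},\qquad c_n=\alpha_nW_n,\qquad s_n=t_1+\dots+t_n .$$

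*The iteration (1.4) converges strongly to $P_Fu$, for every nonexpansive semigroup with $F\ne\emptyset$ in a real Hilbert space and all $u,x_0\in C$, if and only if (1.6) holds.*

*In particular, (1.2) has this property for every nonexpansive mapping with a fixed point if and only if*

$$\sum\alpha_n=\infty\quad\text{and}\quad\sum_{k=1}^n\alpha_k\Big(\prod_{j=k+1}^n(1-\alpha_j)\Big)e^{ik\omega}\to0\quad\text{for every }\omega\in\mathbb R\setminus2\pi\mathbb Z .$$

*Proof* Dirac measures satisfy (c1). Moreover, $W_n=1+c_1+\dots+c_n$, and $W_n\to\infty$ exactly when $\sum\alpha_n=\infty$. Solving (3.1) gives

$$\zeta_n(\omega)=\frac{e^{i\omega\cdot s_n}}{W_n}\sum_{k=1}^nc_ke^{-i\omega\cdot s_k}.$$

Now apply Theorem 4.6. □

## 5 Examples

The criterion can often be evaluated exactly. We call a choice of parameters *admissible* if it solves (1.1) for every nonexpansive semigroup with a fixed point in a real Hilbert space.

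*Example 5.1 (One mapping)* Let $c_n=2+\cos(n^2)$ and $\alpha_n=c_n/W_n$. By Lemma 2.3(1), $W_n\sim2n$ and $\sum_{k\le n}c_ke^{ik\omega}=o(n)$ for $\omega\notin2\pi\mathbb Z$. So these weights are admissible for (1.2).

They satisfy neither condition in (1.3). Indeed, the same lemma shows that the Cesàro means of $(c_{n+1}-c_n)^2$ tend to $1$, while

$$\alpha_{n+1}-\alpha_n=\frac{c_{n+1}-c_n}{W_n}+O(n^{-2}).$$

Now let $c_n=2+\cos(n\omega_0)$ with $0<\omega_0<\pi$. Again $\alpha_n$ is of order $1/n$. The means in (1.6) tend to $\frac14$ at $\omega=\pm\omega_0$ and to zero at all other nonzero frequencies. These weights are not admissible, and among the plane rotations only those by $\pm\omega_0$ detect the failure.

*Example 5.2 (Continuous time)* Let $\alpha_n=1/(n+1)$ and $t_n=n^a-(n-1)^a$, where $a>0$. Then $c_n=1$ and $s_n=n^a$. If $a$ is not an integer, Lemma 2.3(2) gives (1.6). If $a$ is an integer, (1.6) fails at $\omega=2\pi$. So these parameters are admissible exactly when $a$ is not an integer. This includes times tending to zero and times tending to infinity, with no integrals and no u.a.r. condition.

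Next take $s_n=\sqrt n$ and $c_n=2+\cos\sqrt n$. Then $t_n\to0$, $\alpha_n/t_n\to0$ and $\sum\alpha_n=\infty$. However, the mean in (1.6) tends to $\frac14$ at $\omega=1$. Hence the conditions of [18] for the implicit scheme, even together with $\sum\alpha_n=\infty$, do not suffice for the explicit scheme.

*Example 5.3 (Two commuting mappings)* Let $T_1,T_2$ be commuting nonexpansive mappings with a common fixed point, and consider

$$x_n=\frac1{n+1}u+\frac n{n+1}T_{j_n}x_{n-1}.$$

Take $j_n=2$ when $n$ is a perfect square and $j_n=1$ otherwise. Then

$$\omega\cdot s_n=\omega_1n+(\omega_2-\omega_1)\lfloor\sqrt n\rfloor .$$

If $\omega_1\ne0$, the exponential sums between consecutive squares are bounded. If $\omega_1=0$ and $\omega_2\ne0$, summation by parts gives $\sum_{l\le J}(2l+1)e^{i\omega_2l}=O(J)$. In both cases $\sum_{k\le n}e^{i\omega\cdot s_k}=O(\sqrt n)$. Thus $x_n$ converges strongly to the common fixed point nearest to $u$.

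In contrast, no periodic order $\{j_n\}$ is admissible, whatever the weights. If $P$ is a period, choose a small $\omega\ne0$ orthogonal to $s_P$. Then $|\omega\cdot s_n|\le1$ for all $n$, and (1.6) fails.

*Example 5.4 (Relaxed integral means)* Let $M_n$ be given by (1.5), with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\beta_n>0$. Then

$$|\hat\mu_n(\omega)|\le1-\beta_n+\beta_n\Big|\frac{\sin(\omega t_n/2)}{\omega t_n/2}\Big| .$$

If $\inf t_n>0$, then $\sup_n|\hat\mu_n(\omega)|<1$ for each $\omega\ne0$. Hence $\zeta_n(\omega)\to0$, and the parameters are admissible.

If instead $\sum t_n<\infty$, then $|\varphi_I(\omega)-\alpha(I)|\le|\omega|\sum_{j\ge n}t_j$ for $I\in\mathcal I_n$, so (R) fails. By Theorem 4.6, the method fails for a plane rotation. With trivial remaining data and no inertia, Algorithm 3.2 of [13] reduces to this scheme, up to a translation and a shift of indices. Therefore [13, Theorem 4.6] requires an additional hypothesis on the averaging times.

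## 6 Conclusion

In real Hilbert spaces, Halpern's iteration with prescribed weights and times converges to the nearest common fixed point for every nonexpansive semigroup with a fixed point exactly when it does so for plane rotations. This gives the explicit criterion (1.6), which is necessary and sufficient for one mapping, for finitely many commuting mappings and for continuous semigroups.

For schemes that average the semigroup, we proved the same principle under Assumption 3.1(c). That assumption is used only in Lemma 4.2, and we do not know whether it can be removed. The proof gives no rate of convergence.
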